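# UNIFORM CONVERGENCE OF FACTOR SCORE REGRESSIONS: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main convergence theorem of Grønneberg and Irmer (2024) states that the regression function among Bartlett factor scores tends to the latent regression function, uniformly on a suitable set, as the number of indicators grows. We show by two examples that the theorem is false as stated, and we give short proofs of two replacements. Under the original hypotheses, the original conclusion holds outside sets whose Lebesgue measure tends to zero. If the predictor's density is also uniformly continuous near the set of interest, uniform convergence on the whole set is equivalent to the vanishing of one explicit tail term. Uniform integrability is sufficient for this. The proof of the equivalence consists of one identity and one truncation.

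## 1. Introduction

In a structural equation model, the dependence of a latent response $\eta$ on a latent predictor $\xi\in\mathbb R^{d_\xi}$ is summarized by the trend

$$H(x)=\mathbb E[\eta\mid\xi=x].$$

Since conditional expectations act on each coordinate separately, we take $\eta$ to be scalar. The vector $f=(\xi',\eta)'$ is seen only through centered indicators $\tilde z=\Lambda f+\varepsilon$, of which $d$ measure $\xi$. With $\Psi=\operatorname{Cov}\varepsilon$, the Bartlett (1937) scores $(\Lambda'\Psi^{-1}\Lambda)^{-1}\Lambda'\Psi^{-1}\tilde z$ have components

$$\ddot\xi=\xi+r,\qquad \ddot\eta=\eta+s, \tag{1}$$

where $r$ and $s$ are linear in $\varepsilon$ and may depend on $d$. A smoother applied to these scores targets

$$H_d(x)=\mathbb E[\ddot\eta\mid\ddot\xi=x].$$

The question is whether $H_d$ approaches $H$ when $d\to\infty$ and the distribution of $f$ stays fixed.

Grønneberg and Irmer (2024), hereafter GI, address this question in their Proposition 4. We regard it as their main theorem, because it is the result that justifies the estimator they recommend. All references to GI are to their manuscript and its online appendix; we have not compared these with the typeset article.

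Let $p$ be the density of $\xi$, and put $\omega(x,v)=H(x-v)-H(x)$. We call the following conditions, which are their Assumptions 1, 2, 4 and 7, *the GI hypotheses*.

- The matrix $\Lambda$ has full column rank, and $\operatorname{Cov}f$ and $\Psi$ are finite and positive definite.
- The error $\varepsilon$ is centered and independent of $f$. The vector $r$ has a known distribution and is independent of $s$.
- Both $f$ and $r$ have densities, $p$ is bounded, and $r\to0$ in probability.
- On a set $\mathcal S^\rho$: (a) $\mathbb E\omega(x,r)\to0$ uniformly, (b) $H$ is bounded, (c) $p$ is bounded away from zero, and (d) $p$ is continuously differentiable with bounded gradient.

Here $\mathcal S^\rho=\{x+\alpha(x-v):x\in\mathcal S,\ \|v\|<\rho,\ 0\le\alpha\le1\}$ for some set $\mathcal S$ and some $\rho>0$. Nothing below changes if this is read as the $\rho$-neighborhood of $\mathcal S$. The stated conclusion is

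$$\sup_{x\in\mathcal S^\rho}|H_d(x)-H(x)|\to0. \tag{2}$$

**The GI hypotheses do not imply (2), so the theorem cannot be proved at its stated strength.** The argument in GI's Section E.4.7 rests on the formula $H_d(x)=p(x)\,\mathbb EH(x-r)/\mathbb Ep(x-r)$. The correct numerator is $\mathbb E[H(x-r)p(x-r)]$. To see the difference, take $\xi\sim N(0,1)$, $r\sim N(0,\sigma^2)$ and $H(x)=x$. Then $H_d(x)=x/(1+\sigma^2)$, while the formula just quoted is not linear in $x$.

Starting from the correct numerator gives a shorter argument, and it shows which conditions are missing.

### 1.1. Earlier Work on Vanishing Measurement Error, and the Contributions of this Paper

The ratio formula for $H_d$ is standard in errors-in-variables regression (Fan & Truong, 1993; Huang & Zhou, 2017), and GI state it correctly in their Appendix D.3. The influence of the predictor's density on the bias is visible in the small variance expansions of Chesher (1991). Barletta, Dytso, and Shamai (2025) obtain pointwise limits from ratios of the same kind when the noise is a shrinking multiple of a fixed variable.

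Domanovitz and Khina (2026, Theorem III.4) prove a continuity result that gives mean square convergence of the random variable $\mathbb E[\eta\mid\ddot\xi]$ to $\mathbb E[\eta\mid\xi]$. It does not concern uniform convergence of regression functions. Convergence of the scores themselves is studied by Krijnen (2004, 2006). We know of no other proof of GI's theorem and of no earlier correction.

Our limiting arguments adapt the textbook treatment of approximate identities (Folland, 1999, Section 8.2). What we add is the following.

1. Under the GI hypotheses, we give a necessary and sufficient condition for uniform convergence on subsets of $\mathcal S^\rho$ that stay a positive distance from its complement. The condition applies to all of $\mathcal S^\rho$ if $p$ is uniformly continuous on a $\delta$-neighborhood of that set.
2. Under a subset of the GI hypotheses, we prove (2) outside sets of vanishing measure. Asymptotic identification of $H$ therefore needs no added assumption.
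3. We give two factor models that satisfy the GI hypotheses and violate (2), for different reasons.

### 1.2. Organization of the Paper

Section 2 states the convergence results, Section 3 presents the counterexamples, and Section 4 concludes. Appendix A contains all proofs, none of which relies on a result of GI.

## 2. Recovering $H$ from Population Factor Scores

We need only the following properties of (1). All of them follow from the GI hypotheses, since $(r,s)$ is a linear function of $\varepsilon$. Limits are as $d\to\infty$ unless otherwise indicated.

**Assumption 1.** Suppose

1. $\mathbb E|\eta|<\infty$, $\mathbb Es=0$, and $f$, $r$, $s$ are mutually independent.
2. $\xi$ has a Lebesgue density $p$.
3. $r\to0$ in probability.

Fix Borel versions of $p$ and $H$ on $\mathbb R^{d_\xi}$, and write

$$g=Hp,\qquad g_d(x)=\mathbb Eg(x-r),\qquad p_d(x)=\mathbb Ep(x-r).$$

**Lemma 1.** *Under Assumption 1, $p_d$ is a density of $\ddot\xi$, and $g_d/p_d$ is a version of $H_d$.*

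*Proof.* See Section A.1. □

We use this version throughout, setting it to zero where the ratio is undefined.

### 2.1. Convergence of $H_d$, Part 1: Uniform Convergence

Let $D(x,v)=p(x-v)-p(x)$, and let $\mathcal K\subseteq\mathbb R^{d_\xi}$ be a non-empty set.

**Assumption 2.** Suppose

1. $M:=\sup p<\infty$ and $m:=\inf_{\mathcal K}p>0$.
2. $\omega(x,r)$ is integrable for $x\in\mathcal K$, and $a_d:=\sup_{x\in\mathcal K}|\mathbb E\omega(x,r)|\to0$.
3. $\kappa(t):=\sup\{|D(x,v)|:x\in\mathcal K,\ \|v\|\le t\}\to0$ as $t\downarrow0$.

For $\mathcal K\subseteq\mathcal S^\rho$, parts (1) and (2) are among the GI hypotheses. Part (3) takes the place of differentiability. It asks for less smoothness, but it also concerns points just outside $\mathcal K$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and let $c>0$. Then $\sup_{\mathcal K}|H_d-H|\to0$ if and only if*

$$T_d(c):=\sup_{x\in\mathcal K}\Big|\mathbb E\big[\omega(x,r)D(x,r)I\{|\omega(x,r)|>c\}\big]\Big|\to0. \tag{3}$$

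*In particular, uniform convergence holds under the uniform integrability condition*

$$\lim_{c\to\infty}\limsup_{d\to\infty}\sup_{x\in\mathcal K}\mathbb E\big[|\omega(x,r)|\,I\{|\omega(x,r)|>c\}\big]=0. \tag{4}$$

*Proof.* See Section A.2. □

The tail term appears because Assumption 2 (2) allows large positive and negative values of $\omega$ to cancel. Conditioning on $\ddot\xi=x$ reweights these values by $p(x-r)$, which can undo the cancellation.

GI's argument uses a four-term expansion and a separate two-step estimate of a density ratio. The proof in Section A.2 needs neither. It also does without a bound on $H$, a derivative of $p$, and densities for $\eta$ and $r$.

In GI's setting, the result takes the following form.

**Corollary 1.** *Suppose the GI hypotheses hold, and that for some $\delta>0$ either*

- *(i) the $\delta$-neighborhood of $\mathcal K$ lies in $\mathcal S^\rho$, or*
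- *(ii) $\mathcal K=\mathcal S^\rho$, and $p$ is uniformly continuous on the $\delta$-neighborhood of $\mathcal S^\rho$.*

*Then $\sup_{\mathcal K}|H_d-H|\to0$ if and only if (3) holds. This is the case if $H$ is bounded on $\mathbb R^{d_\xi}$. It is also the case if $\mathcal K$ is bounded and there are $C,q>0$ such that $|H(u)|\le C(1+\|u\|^q)$ for all $u$ and $\mathbb E\|r\|^q\to0$.*

*Proof.* See Section A.3. □

The continuity requirement in (ii) is automatic when $p$ is continuous and $\mathcal S^\rho$ is bounded. In their Appendix E.2, GI verify hypothesis (a) for polynomial trends on bounded sets, and they do so by establishing $\mathbb E|r|^q\to0$. For continuous $p$, Corollary 1 therefore gives (2) in all of those cases.

### 2.2. Convergence of $H_d$, Part 2: What the Original Hypotheses Imply

Continuity and tail conditions can be dropped if we allow a small exceptional set.

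**Proposition 2.** *Suppose Assumption 1 holds. There are Borel sets $\mathcal E_d$, with Lebesgue measure tending to zero, such that*

$$\sup_{x\in\mathcal K\setminus\mathcal E_d}|H_d(x)-H(x)|\to0$$

*for every $\mathcal K$ with $\inf_{\mathcal K}p>0$ and $\sup_{\mathcal K}|H|<\infty$. Under the GI hypotheses, this applies to $\mathcal K=\mathcal S^\rho$.*

*Proof.* See Section A.4. □

Since $\xi$ has a density, $P(\xi\in\mathcal E_d)\to0$. Taking $\mathcal K=\{p\ge1/j,\ |H|\le j\}$ and letting $j$ grow shows that $H_d(\xi)\to H(\xi)$ in probability. Thus Assumption 1 alone identifies $H$ asymptotically.

### 2.3. Convergence of the Bartlett Error to Zero

For completeness, we derive Assumption 1 (3) from conditions on the measurement model. The conditions, the bound and the use of diagonal dominance are due to GI (Assumption 6 and Proposition 3).

**Assumption 3.** Suppose $\Lambda$ and $\Psi$ are block diagonal, with blocks $\Lambda_x$ and $\Psi_x$ for the indicators of $\xi$. Suppose further, for positive constants not depending on $d$, that

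1. the eigenvalues of $\Psi_x$ lie in $[m_\Psi,M_\Psi]$.
2. the non-zero entries of $\Lambda_x$ have absolute values in $[m_\Lambda,M_\Lambda]$.
3. $N_i\to\infty$ and $C_i/N_i\to0$ for each $i\le d_\xi$. Here $N_i$ counts the non-zero entries in column $i$ of $\Lambda_x$, and $C_i$ counts the triples $(j,k,l)$ with $j\ne i$ and $(\Lambda_x)_{ki}(\Psi_x^{-1})_{kl}(\Lambda_x)_{lj}\ne0$.

**Proposition 3.** *Under Assumption 3,*

$$\gamma_d:=\min_i\big(N_im_\Lambda^2/M_\Psi-C_iM_\Lambda^2/m_\Psi\big)\to\infty,$$

*and the Bartlett error satisfies $\lambda_{\max}(\operatorname{Cov}r)\le1/\gamma_d$ whenever $\gamma_d>0$. Hence $\mathbb E\|r\|^2\to0$ if $\varepsilon$ is centered.*

*Proof.* See Section A.5. □

Under Assumption 3, Corollary 1 therefore covers trends of at most quadratic growth on bounded sets, with no further moment condition. Example 2 shows that this fails for cubic trends.

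## 3. Two Counterexamples

Both examples have a scalar, centered $\xi$ and the form

$$X_j=\xi+\varepsilon_j\quad(j\le d),\qquad \eta=h(\xi)-\mathbb Eh(\xi)+\zeta,\qquad Y_j=\eta+\varepsilon_j^*\quad(j\le3).$$

The variables $\xi,\zeta,\varepsilon_j,\varepsilon_j^*$ are independent, and $\zeta$ and the $\varepsilon_j^*$ are standard normal. The $\varepsilon_j$ form one infinite sequence of symmetric variables with densities and a common variance $\psi$. The density $p$ is bounded, and $\xi$ and $h(\xi)$ have finite variances.

The Bartlett scores are the averages of the $X_j$ and of the $Y_j$, so

$$r=\frac1d\sum_{j\le d}\varepsilon_j,\qquad \mathbb Er^2=\psi/d.$$

Assumption 3 holds by construction, as do all the GI hypotheses other than (a)–(d). We take $\mathcal S=\{0\}$ and $\rho=1$, which gives $\mathcal S^\rho=(-1,1)$.

**Example 1 (normal errors and a bounded trend).** Let $\varepsilon_j\sim N(0,1)$. On each interval $(\frac1{j+1},\frac1j]$, $j\ge1$, let $w$ equal $1$ on the left half and $-1$ on the right half. Put $w=0$ outside $(0,1]$, and define

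$$h(u)=w(|u|-1),\qquad p(u)=\tfrac14\big(1+h(u)\big)I\{|u|\le2\}.$$

Since $h$ is even, $|h|\le1$ and $\int h=0$, this is a symmetric density.

**Example 2 (a uniformly continuous density and a cubic trend).** Let $h(u)=u^3$, $b_j=e^{j^2}$ and $\tau_j=b_j^{-7}$. Put $\varepsilon_j=V_j+J_j$, where all summands are independent and symmetric, with

$$P(|V_j|\le t)=\frac1{\log(1/t)}\quad(0<t\le e^{-1}),\qquad P(|J_j|=jb_j)=1-P(J_j=0)=(jb_j)^{-2}.$$

Each $\varepsilon_j$ is bounded, has a density, and has variance $1+\mathbb EV_1^2$. For $j\ge1$, let

$$\pi_j(u)=j^{-1}\max\{0,\ 1-|u-b_j|/(4\tau_j)\}.$$

These tent functions have disjoint supports in $(2,\infty)$, and

$$\sum_{j\ge1}\int u^6\pi_j(u)\,du\le\sum_{j\ge1}4\tau_j(2b_j)^6<\infty.$$

Choose a continuous $\pi_0\ge0$, supported in $[-4,2]$ and equal to $1$ on $[-1,1]$, such that $\sum_{j\ge0}\int u\pi_j(u)\,du=0$. An even trapezoid on $[-2,2]$ plus a suitable multiple of a tent on $[-4,-2]$ will do.

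Let $p=\beta\sum_{j\ge0}\pi_j$, where $\beta$ is the normalizing constant. Then $\mathbb E\xi=0$ and $\mathbb E\xi^6<\infty$. Since $p$ is continuous and vanishes at infinity, it is bounded and uniformly continuous.

**Proposition 4.** *Both examples satisfy the GI hypotheses, and both violate (2) for every choice of versions of $H_d$. More precisely:*

1. *In Example 1, $\liminf_d\operatorname{ess\,sup}_{|x|<1}|H_d(x)-H(x)|\ge1/2$.*
2. *In Example 2, $\inf_{|x|\le\tau_d}\big(H_d(x)-H(x)\big)\to\infty$.*

*Proof.* See Section A.6. □

For $\mathcal K=(-1,1)$, Example 1 satisfies (4) and all of Assumptions 1 and 2 except Assumption 2 (3). Example 2 satisfies Assumptions 1 and 2 in full. Hence neither the continuity condition nor the tail condition can be omitted from Proposition 1.

## 4. Concluding Remarks

The counterexamples use an oscillating trend and very irregular errors, and they do not speak against GI's practical advice to smooth Bartlett scores. Proposition 2 supports that advice under fewer assumptions than GI make, and Corollary 1 restores uniformity in the usual regular cases.

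Like GI, we have treated population quantities only. Our criterion for uniform convergence also leaves out sets that reach a discontinuity of $p$, such as the entire support of a uniform predictor. For such sets we have proved only Proposition 2.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

For a Borel set $B$,

$$\mathbb E\big[\ddot\eta\,I\{\ddot\xi\in B\}\big]\overset{(a)}{=}\mathbb E\big[\eta\,I\{\xi+r\in B\}\big]\overset{(b)}{=}\mathbb E\int g(u)I\{u+r\in B\}\,du\overset{(c)}{=}\int_Bg_d(x)\,dx.$$

*(a)* The error $s$ is centered and independent of $(\xi,r)$. *(b)* Hold $r$ fixed, by independence, and use the definition of $H$. *(c)* Substitute $x=u+r$ and use Fubini's theorem, which applies because $\int|g|\le\mathbb E|\eta|<\infty$.

The same calculation with $1$ in place of $\ddot\eta$ gives $P(\ddot\xi\in B)=\int_Bp_d$. Since $g_d=0$ wherever $p_d=0$, the last integral in the display equals $\mathbb E[(g_d/p_d)(\ddot\xi)I\{\ddot\xi\in B\}]$. This is the defining property of $H_d$. □

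### A.2. Proof of Proposition 1

The function $\kappa$ is monotone, is bounded by $M$, and tends to zero at zero. Hence $e_d:=\mathbb E\kappa(\|r\|)\to0$ by bounded convergence in probability.

Fix $x\in\mathcal K$, and write $\omega=\omega(x,r)$ and $D=D(x,r)$. Then $\mathbb E|D|\le e_d$, so

$$m-e_d\le p_d(x)\le M. \tag{5}$$

Once $e_d<m$, Lemma 1 gives

$$p_d(x)\big(H_d(x)-H(x)\big)=\mathbb E[\omega\,p(x-r)]=p(x)\,\mathbb E\omega+\mathbb E[\omega D].$$

Splitting the last expectation according to whether $|\omega|\le c$, we get

$$\Big|p_d(x)\big(H_d(x)-H(x)\big)-\mathbb E\big[\omega D\,I\{|\omega|>c\}\big]\Big|\le Ma_d+c\,e_d. \tag{6}$$

The right side does not depend on $x$ and tends to zero. Together with (5), this proves the equivalence.

Since $|D|\le M$, equations (5) and (6) also give

$$\limsup_d\sup_{\mathcal K}|H_d-H|\le\frac Mm\limsup_d\sup_{x\in\mathcal K}\mathbb E\big[|\omega|\,I\{|\omega|>c\}\big]$$

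for every $c>0$. Under (4), the right side tends to zero as $c\to\infty$. □

### A.3. Proof of Corollary 1

To apply Proposition 1, we need only check Assumption 2 (3). In case (ii) it is immediate. In case (i), the mean value theorem gives $\kappa(t)\le t\sup_{\mathcal S^\rho}\|\nabla p\|$ for $t<\delta$.

If $H$ is bounded, so is $\omega$, and (4) holds.

Under the growth condition with $\mathcal K$ bounded, there is a $C'>0$ such that $|\omega(x,v)|\le C'(1+\|v\|^q)$ for all $x\in\mathcal K$ and all $v$. For $c\ge2C'$, the event $|\omega(x,r)|>c$ forces $\|r\|>1$, and hence $|\omega(x,r)|\le2C'\|r\|^q$. The expectation in (4) is therefore at most $2C'\mathbb E\|r\|^q$, which tends to zero. □

### A.4. Proof of Proposition 2

We use continuity of translation: if $F$ is integrable, then $\int|F(x-v)-F(x)|\,dx\to0$ as $v\to0$ (Folland, 1999, Proposition 8.5). Thus the bounded function

$$\theta(v)=\int\big(|g(x-v)-g(x)|+|p(x-v)-p(x)|\big)\,dx$$

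tends to zero as $v\to0$.

Let $R_d=|g_d-g|+|p_d-p|$, with $R_d=\infty$ on the null set where $g_d$ is undefined. By Tonelli's theorem and bounded convergence, $\int R_d\le\mathbb E\theta(r)\to0$. Choose positive numbers $\delta_d\to0$ with $\int R_d\le\delta_d^2$. By Markov's inequality, the set $\mathcal E_d=\{R_d>\delta_d\}$ has measure at most $\delta_d$.

On $\mathcal K\setminus\mathcal E_d$, for large $d$,

$$|H_d-H|=\frac{|g_d-g-H(p_d-p)|}{p_d}\le\frac{(1+\sup_{\mathcal K}|H|)\,\delta_d}{\inf_{\mathcal K}p-\delta_d}\to0.\qquad\square$$

### A.5. Proof of Proposition 3

Assumption 3 (3) gives $\gamma_d\to\infty$. Let $G=\Lambda_x'\Psi_x^{-1}\Lambda_x$. The eigenvalues of $\Psi_x^{-1}$ are at least $1/M_\Psi$, and its entries are bounded by its operator norm, which is at most $1/m_\Psi$. Hence

$$G_{ii}\ge N_im_\Lambda^2/M_\Psi,\qquad\sum_{j\ne i}|G_{ij}|\le C_iM_\Lambda^2/m_\Psi.$$

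By the symmetry of $G$ and the inequality $2|v_iv_j|\le v_i^2+v_j^2$,

$$v'Gv\ge\sum_iv_i^2\Big(G_{ii}-\sum_{j\ne i}|G_{ij}|\Big)\ge\gamma_d\|v\|^2.$$

Finally, $r=G^{-1}\Lambda_x'\Psi_x^{-1}\varepsilon_x$, where $\varepsilon_x$ collects the errors of the indicators of $\xi$. So $\operatorname{Cov}r=G^{-1}$, and the bound follows. For centered errors, $\mathbb E\|r\|^2\le d_\xi/\gamma_d\to0$. □

### A.6. Proof of Proposition 4

In both examples, $h$ is bounded on $(-1,1)$ and $p$ is a positive constant there, so hypotheses (b)–(d) hold. It remains to verify (a) and the two limits. Since $H-h$ is constant, Lemma 1 gives

$$H_d(x)-H(x)=\frac{\mathbb E[(hp)(x-r)]}{p_d(x)}-h(x)\qquad\text{whenever }p_d(x)>0. \tag{7}$$

*Statement (1).* Let $W(t)=\int_0^tw$. This function vanishes at every $1/j$ and on $[1,\infty)$. For $t\in(\frac1{j+1},\frac1j]$,

$$0\le W(t)\le\frac1{2j(j+1)}\le t^2.$$

Let $\varphi$ be the density of $r\sim N(0,1/d)$, which decreases on $[0,\infty)$. For $b\ge0$, two integrations by parts give

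$$\Big|\int_0^\infty w(t)\varphi(b+t)\,dt\Big|\le-\int_0^\infty t^2\varphi'(b+t)\,dt=2\int_0^\infty t\varphi(b+t)\,dt\le\mathbb E|r|\le d^{-1/2}.$$

For $|x|\le1$ we have $h(x)=0$, and $\mathbb Eh(x-r)$ is the sum of two integrals of this form, with $b=1-x$ and $b=1+x$. Therefore

$$\sup_{|x|\le1}|\mathbb E\omega(x,r)|=\sup_{|x|\le1}|\mathbb Eh(x-r)|\le2d^{-1/2},$$

which proves (a).

Next, $4hp=h+h^2$ and $h^2(u)=I\{1<|u|\le2\}$. By (7),

$$H_d(1)-H(1)=\frac{P(1<|1-r|\le2)+\mathbb Eh(1-r)}{P(|1-r|\le2)+\mathbb Eh(1-r)}\to\frac12.$$

The functions $g_d$ and $p_d$ are convolutions with a normal density, so they are continuous and $p_d>0$. Also, $H$ is constant on $[-1,1]$. The essential supremum of $|H_d-H|$ over $(-1,1)$ is thus at least $|H_d(1)-H(1)|$, which proves the statement.

*Statement (2).* For each $d$, the error $r$ is bounded and symmetric. Hence $\mathbb E\omega(x,r)=3x\,\mathbb Er^2=3x\psi/d$, which proves (a).

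Consider the event

$$F_d=\Big\{J_1=\dots=J_{d-1}=0,\quad J_d=-db_d,\quad\max_{j\le d}|V_j|\le\tau_d\Big\}.$$

Since $\sum_j(jb_j)^{-2}<1/2$ and $\log(1/\tau_d)=7d^2$, independence gives

$$P(F_d)\ge\tfrac14(db_d)^{-2}(7d^2)^{-d}.$$

Let $|x|\le\tau_d$. On $F_d$ we have $|x-r-b_d|\le2\tau_d$, so $p(x-r)\ge\beta/(2d)$ and $h(x-r)\ge b_d^3/8$. Since $p$ vanishes to the left of $-4$, we also have $hp\ge-64M$ everywhere, where $M=\sup p$. It follows that

$$\mathbb E[(hp)(x-r)]\ge\frac{\beta\,e^{d^2}}{64\,d^3(7d^2)^d}-64M\to\infty.$$

As $0<p_d(x)\le M$ and $|h(x)|\le1$, equation (7) proves the statement.

In both examples the discrepancy occurs on sets of positive Lebesgue measure where $p$ and $p_d$ are positive. No change of versions can remove it. □
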